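\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[noadjust]{cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Semi}{\mathcal{S}}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\prox}{\mathrm{Prox}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Iterate and Objective Convergence of Plug-and-Play Algorithms for Every Semiconvergent Linear Denoiser}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-and-play (PnP) methods reconstruct an image by running ISTA or ADMM with a denoiser in place of a proximal operator. For a linear denoiser $W$, convergence to a minimizer of a convex objective is known when $W$ is diagonalizable with eigenvalues in $[0,1]$ and the algorithm is run in an inner product derived from $W$. No choice of inner product can enlarge this class. We show that a bilinear form can. If gradients and proximal operators are taken with respect to an explicit, possibly non-symmetric form, then iterate and objective convergence hold for smooth convex data-fidelities as soon as the powers $W^k$ converge. This condition is also necessary. It allows negative eigenvalues, complex eigenvalues and Jordan blocks. The regularizer is $\sum_{j\geqslant 0}\norm{W^{j+1}x-W^jx}^2$ on the range of $W$. The objective gap is $o(1/k)$, convergence is linear under a growth condition on the fixed space of $W$ alone, and our step-size range for ISTA is sharp for every nonzero denoiser. For non-smooth data-fidelities and arbitrary penalties, we extend the ADMM guarantee to an explicit region of complex eigenvalues. Finally, we prove that the change of geometry cannot be omitted: Euclidean PnP can diverge for deblurring with nonlocal means. This disproves a conjecture of Banerjee and Chaudhury.
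\end{abstract}

\section{Introduction}

Deblurring, superresolution, tomography and despeckling all ask for an image $x\in\R^n$ that explains degraded measurements. It is customary to solve
\begin{equation}\label{eq:model}
\min_{x\in\R^n}\ f(x)+g(x),
\end{equation}
where the data-fidelity $f$ comes from the acquisition model and the regularizer $g$ encodes prior knowledge. The iterative shrinkage thresholding algorithm (ISTA) and the alternating direction method of multipliers (ADMM) access $g$ only through its proximal operator. Plug-and-play (PnP) regularization \cite{venkat,sreehari} substitutes a denoiser for that operator. One then has to ask whether the iterates converge, and whether their limit still solves a problem of the form \eqref{eq:model}.

\subsection{Motivation}

Nair, Gavaskar and Chaudhury \cite{nair} answered both questions for the class $\Lin$ of diagonalizable matrices $W$ with eigenvalues in $[0,1]$. They take the gradient and the proximal operator of $f$ in an inner product for which an eigenbasis of $W$ is orthonormal. Their main theorems state that PnP-ISTA (for convex $\beta$-smooth $f$ and $\rho>\beta/2$) and PnP-ADMM (for convex $f$ and $\rho>0$) then converge, in iterates and in objective value, to a solution of $\min f+\rho g$ whenever one exists. Here $\rho$ is the inverse step size and $g$ is a convex function built from $W$.

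Membership in $\Lin$ is fragile. The moving average has negative eigenvalues, and nonlocal means (NLM) \cite{buades} with its original box-shaped search window can have them too. One-sided filters and filters with non-symmetric affinities can have complex eigenvalues or fail to be diagonalizable. All that is obviously needed is that $W^k$ converge, because the PnP iterates for $f=0$ are $W^kx_0$. We prove that this is also enough.

\subsection{Prior work}

Symmetric members of $\Lin$ were identified as proximal operators in \cite{sreehari,teodoro}. Gavaskar, Athalye and Chaudhury \cite{gavaskar} proved that $\Lin$ is exactly the class of proximal operators of convex quadratics in some inner product, and treated FISTA for this class. Later work strengthened the conclusions for least-squares $f$ while staying inside $\Lin$. It includes strong convexity of the objective \cite{strong} and linear convergence for symmetric \cite{athalye,trainable} and kernel denoisers \cite{sinha}. For linear denoisers outside $\Lin$, the guarantees we know of concern fixed points and come with no objective \cite{nair,ebner,banerjee}. Nonlinear denoisers can be given an objective by constructing them as gradient maps \cite{hurault}, which in the linear case again means self-adjointness.

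It has also been unclear whether kernel denoisers need a special inner product at all. Sinha et al.\ \cite[Remark 1]{sinha} observed that Euclidean PnP-ISTA appears to converge with them, and reported having neither a proof nor a counterexample. Banerjee and Chaudhury \cite{banerjee} proved convergence for steps below a threshold that depends on $W$. They stated a conjecture that would give every step size in $(0,2)$ for deblurring. A divergent instance of PnP-ADMM with a non-symmetric matrix appears in \cite{gavaskar}, but the deblurring question was left open in \cite{banerjee}.

Our construction draws on classical ideas. The regularizer solves a Stein equation \cite{stein}, and our descent identity is the one behind Keller's $P$-regular splittings \cite{keller,lee}. That theory starts from a quadratic and a splitting and deduces convergence of the iteration matrix. We go in the opposite direction and then add an arbitrary convex $f$. Resolvents with non-self-adjoint kernels appear in \cite{latafat,bui,giselsson}, where they are in general followed by a correction step; no such step is used here. Our linear rate uses an error-bound argument in the style of Luo and Tseng \cite{luo}, and the non-smooth ADMM proof uses a dissipation inequality in the spirit of \cite{lessard}.

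\subsection{Contribution}

\begin{enumerate}
\item For every $W$ with convergent powers, we give an explicit convex regularizer and a bilinear form in which $W$ is its proximal operator (Theorem~\ref{thm:structure}). The setting of \cite{nair} is a special case.

\item We prove iterate and objective convergence of PnP-ISTA and PnP-ADMM for all such $W$ and all smooth convex $f$, with rates (Theorems~\ref{thm:ista} and~\ref{thm:admm}). For non-smooth $f$ and arbitrary $\rho$, Theorem~\ref{thm:nonsmooth} extends the ADMM theorem of \cite{nair} to Jordan blocks and a region of complex eigenvalues.

\item We show that neither the class of denoisers nor the ISTA step-size range can be enlarged (Theorem~\ref{thm:sharp}).

\item We show that Euclidean PnP-ISTA and PnP-ADMM can diverge for deblurring with kernel denoisers, including NLM (Theorem~\ref{thm:diverge}). This answers the question in \cite{sinha} and disproves \cite[Conjecture 1.1]{banerjee}.
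\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} fixes the terminology and the algorithms. Section~\ref{sec:main} presents the convergence theorems, Section~\ref{sec:examples} treats concrete filters, and Section~\ref{sec:conclusion} concludes. The proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We fix an arbitrary \emph{reference} inner product $\ip{\cdot}{\cdot}$ on $\R^n$ and write $\norm{\cdot}$ for its norm and for the associated operator norm. A subscript $2$ indicates the Euclidean case. The range, kernel and fixed space of $W$ are $\ran(W)$, $\ker W$ and $\fix(W)$, and $e$ is the all-ones vector.

The data-fidelity $f:\R^n\to\R$ is always convex. If it is differentiable, its derivative at $x$ in the direction $h$ is $f'(x)h=\ip{\nabla f(x)}{h}$. We call $f$ $\beta$-smooth, where $\beta>0$, if $\nabla f$ is $\beta$-Lipschitz in the reference norm.

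\subsection{Basic Definitions}

\begin{definition}
A matrix $W\in\R^{n\times n}$ is \emph{semiconvergent} if $\Pi=\lim_{k\to\infty}W^k$ exists. The class of such matrices is denoted by $\Semi$.
\end{definition}

Equivalently, every eigenvalue other than $1$ lies in the open unit disc, and $1$ is semisimple if it is an eigenvalue. The class $\Semi$ contains $\Lin$, all primitive stochastic matrices, and every linear map that is averaged in some inner product.

\begin{definition}\label{def:form}
A \emph{form} is a nondegenerate bilinear map $b:\R^n\times\R^n\to\R$. The gradient $\nabla_bf(x)$ is the vector satisfying $b(\nabla_bf(x),h)=f'(x)h$ for all $h$. For a proper convex function $\varphi$, let
\[
\prox^b_\varphi(v)=\{x:\ \varphi(w)\geqslant\varphi(x)+b(v-x,w-x)\ \text{for all } w\in\R^n\}.
\]
\end{definition}

When $b$ is an inner product, these are the usual gradient and proximal operator in that inner product. In general $\nabla_bf=C\nabla f$, where the matrix $C$ is defined by $b(Cp,h)=\ip{p}{h}$. For differentiable $f$, we have $x\in\prox^b_f(v)$ exactly when $x+\nabla_bf(x)=v$.

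\subsection{Algorithms}

Given a form $b$ and $\rho>0$, PnP-ISTA is
\begin{equation}\label{eq:ista}
x_{k+1}=W\big(x_k-\rho^{-1}\nabla_bf(x_k)\big),
\end{equation}
and PnP-ADMM is
\begin{equation}\label{eq:admm}
x_{k+1}\in\prox^b_{\rho^{-1}f}(y_k-z_k),\qquad
y_{k+1}=W(x_{k+1}+z_k),\qquad
z_{k+1}=z_k+x_{k+1}-y_{k+1}.
\end{equation}
By the \emph{iterates} we mean $x_k$ in \eqref{eq:ista} and $y_k$ in \eqref{eq:admm}. Standard PnP is the case $b=\ip{\cdot}{\cdot}_2$. The algorithms of \cite{nair} are the case where $W\in\Lin$ and $b$ is
\begin{equation}\label{eq:V}
\ip{x}{y}_V=\ip{V^{-1}x}{V^{-1}y}_2,
\end{equation}
the columns of $V$ being an eigenbasis of $W$.

\section{Convergence Analysis}\label{sec:main}

We first attach a regularizer and a form to each $W\in\Semi$. We then state the convergence theorems and show in what sense they are optimal. Define
\begin{align}
q(x)&=\sum_{j\geqslant0}\norm{W^j(I-W)x}^2,\label{eq:q}\\
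m(x,y)&=\ip{\Pi x}{\Pi y}+2\sum_{j\geqslant0}\ip{W^jx}{W^j(I-W)y}.\label{eq:m}
\end{align}
Thus $q(x)$ adds up the squared changes that $x$ undergoes when it is denoised repeatedly.

\begin{definition}
Let $g_W=q$ on $\ran(W)$ and $g_W=\infty$ elsewhere. A form $b$ is \emph{induced} by $W$ (and the reference norm) if
\[
b(x,y)=m(Wx,y)\qquad(x\in\R^n,\ y\in\ran(W)).
\]
\end{definition}

Neither $g_W$ nor $b$ depends on $f$ or $\rho$.

\begin{theorem}\label{thm:structure}
Let $W\in\Semi$.
\begin{enumerate}[(a)]
\item The series \eqref{eq:q} and \eqref{eq:m} converge, $q$ is a convex quadratic form that vanishes exactly on $\fix(W)$, and
\begin{equation}\label{eq:identities}
m(x,x)=\norm{x}^2+q(x),\qquad m(x-Wx,h)=q'(x)h\qquad(x,h\in\R^n).
\end{equation}
\item An induced form exists. Every induced form satisfies $\prox^b_{g_W}(v)=\{Wv\}$ for all $v$.
\item If $W\in\Lin$, then each inner product \eqref{eq:V} is an induced form for some reference norm satisfying $\norm{\cdot}\geqslant\norm{\cdot}_V$.
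\end{enumerate}
\end{theorem}

Part (b) suggests that the algorithms solve
\begin{equation}\label{eq:objective}
p^*=\inf_{x\in\R^n}F(x),\qquad F=f+\rho g_W.
\end{equation}
Let $X^*$ be the set of minimizers of $F$. Since $b$ can be non-symmetric and indefinite, the gradient step in \eqref{eq:ista} need not be non-expansive in any norm. The argument of \cite{nair}, which composes averaged operators, is therefore unavailable. Its conclusion holds nevertheless.

\begin{theorem}\label{thm:ista}
Let $W\in\Semi$, let $b$ be an induced form, and let $f$ be convex and $\beta$-smooth. For every $\rho>\beta/2$ and every $x_0$, the PnP-ISTA iterates have the following properties.
\begin{enumerate}[(a)]
\item $F(x_k)\to p^*$, whether or not the infimum is attained.
\item If $X^*\neq\varnothing$, then $x_k$ converges to some $x^*\in X^*$, and $F(x_k)-p^*=o(1/k)$.
\item Suppose also that, for some $\mu>0$,
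\begin{equation}\label{eq:growth}
f(v)\geqslant f(x^*)+\mu\,\dist(v,X^*)^2\quad\text{for all $v\in x^*+\fix(W)$ near $x^*$}.
\end{equation}
Then $\norm{x_k-x^*}$ and $F(x_k)-p^*$ are $O(\theta^k)$ for some $\theta\in(0,1)$.
\end{enumerate}
\end{theorem}

A function that is $\beta$-smooth for $\norm{\cdot}_V$ is $\beta$-smooth for any larger norm. By Theorem~\ref{thm:structure}(c), the PnP-ISTA theorem of \cite{nair} is thus a special case of Theorem~\ref{thm:ista}, with the same iterates and the same regularizer.

Condition \eqref{eq:growth} involves only the directions in $\fix(W)$. It holds for every convex quadratic $f$, because $X^*$ is the set of minimizers of $f$ on $x^*+\fix(W)$; see \eqref{eq:split}. So the linear convergence for least squares proved in \cite{athalye,sinha} extends to all of $\Semi$, with no condition on the forward operator. For a primitive stochastic $W$ and a general smooth $f$, it suffices that the scalar function $t\mapsto f(x^*+te)$ have a positive second derivative at $0$.

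\begin{theorem}\label{thm:admm}
Let $W$, $b$ and $f$ be as in Theorem~\ref{thm:ista}, and let $\rho\geqslant6\beta\max\{1,\norm{C}\}$. Then the $x$-update in \eqref{eq:admm} has exactly one solution. For all $y_0,z_0$, the PnP-ADMM iterates $y_k$ have properties (a)--(c) of Theorem~\ref{thm:ista}.
\end{theorem}

Smoothness and the lower bound on $\rho$ can both be dropped on a smaller class. For $\lambda\in\mathbb{C}$, put $t=\operatorname{Re}\lambda-|\lambda|^2$ and $s=\operatorname{Im}\lambda$, and let
\begin{equation}\label{eq:Omega}
\Omega=\Big\{\lambda:\ t>0,\ \ t+t^2-s^2>\sqrt{t^2+s^2-8ts^2}\Big\}.
\end{equation}
This open set contains the interval $(0,1)$ and, for example, the points $0.5\pm0.3i$.

\begin{theorem}\label{thm:nonsmooth}
Let the eigenvalues of $W$ lie in $\Omega\cup\{0,1\}$, with $0$ and $1$ semisimple if present. Then there are a reference norm and an induced form with the following property. For every convex $f$ and every $\rho>0$ with $X^*\ne\varnothing$, PnP-ADMM is well defined and, from any initialization, $y_k$ converges to a point of $X^*$ and $F(y_k)\to p^*$. The convergence is linear if $f$ is quadratic. If $W\in\Lin$, the form can be any inner product \eqref{eq:V}.
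\end{theorem}

We turn to optimality. Fix either algorithm, an arbitrary matrix $W$, a form $b$ and a closed proper convex function $g$. Call the pair $(b,g)$ \emph{valid} if there is $c>0$ such that the following holds: whenever $f$ is convex and $\beta$-smooth, $\rho>c\beta$, and $f+\rho g$ has a minimizer, the iterates exist and converge to a minimizer from every initialization.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}[(a)]
\item For either algorithm, a valid pair exists if and only if $W\in\Semi$.
\item For either algorithm, a valid pair in which $b$ is an inner product exists if and only if $W\in\Lin$.
\item For every nonzero $W\in\Semi$ and every induced form, there are a convex $\beta$-smooth $f$ and an $x_0$ such that PnP-ISTA with $\rho=\beta/2$ has $F(x_k)\not\to p^*$.
\item Suppose that $W\in\Semi$ has an eigenvalue with $|\lambda-\frac12|>\frac12$. For every induced form and every $\rho>0$, there is a convex quadratic $f$ for which the $x$-update in \eqref{eq:admm} can have no solution.
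\end{enumerate}
\end{theorem}

Part (b) is an algorithmic version of the characterization in \cite{gavaskar}. It shows that going beyond inner products is unavoidable. Part (d) shows that Theorem~\ref{thm:admm} needs some lower bound on $\rho/\beta$.

Some limitations should be noted. We do not determine the exact class of denoisers for which PnP-ADMM works with all convex $f$ and all $\rho$: there is a gap between $\Omega$ and the disc in part (d). The constants in our rates are not explicit, unlike the bounds of \cite{sinha} for particular forward operators. Finally, computing $b$ for an unstructured $W$ means solving a linear matrix equation, a task comparable to finding $V$ in \eqref{eq:V}. For the filters below it has a closed form.

\section{Examples}\label{sec:examples}

The examples in this section are analytical, and we make no claim about reconstruction quality. A \emph{kernel denoiser} is a matrix $W=D^{-1}K$, where $K$ is symmetric and entrywise nonnegative with positive diagonal, and $D=\mathrm{diag}(Ke)$. For NLM,
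\begin{equation}\label{eq:nlm}
K_{st}=\Lambda(s-t)\exp(-\norm{P_s-P_t}_2^2),
\end{equation}
where $P_s$ is the $p\times p$ patch of a guide image around the pixel $s$, and the bandwidth is absorbed into the guide. In \cite{nair}, the window is the hat function $\Lambda(s)=\prod_{i=1}^2(1-|s_i|/N)_+$ with search radius $N$. This makes $K$ positive definite and puts $W$ in $\Lin$.

\subsection{Filters outside the class $\Lin$}

With a box window, $K$ can be indefinite. Our results do not need definiteness.

\begin{proposition}\label{prop:kernel}
Every kernel denoiser belongs to $\Semi$. With the reference inner product $x^\top Dy$, we have $q(x)=x^\top D(I-W)(I+W)^{-1}x$. If $K$ is invertible, then \eqref{eq:ista} with the induced form reads
\begin{equation}\label{eq:half}
x_{k+1}=W(x_k-h_k)-h_k,\qquad h_k=(2\rho)^{-1}D^{-1}\nabla_2f(x_k).
\end{equation}
\end{proposition}

Half of the gradient step is taken before denoising and half after it. The cost per iteration and the condition on $\rho$ are the same as those in \cite{nair} for positive definite kernels.

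As a second example, let $W\in\Semi$ be a periodic convolution with a possibly complex frequency response $\lambda$, and use the Euclidean reference norm. Summing the geometric series in \eqref{eq:m} turns \eqref{eq:ista} into $x_{k+1}=Wx_k-\rho^{-1}Q\nabla_2f(x_k)$. Here $Q$ is the convolution whose response is $\lambda$ where $\lambda\in\{0,1\}$, and $(1-|\lambda|^2)/(2(1-\bar\lambda))$ elsewhere.

\subsection{Deblurring with standard PnP}

Let $\psi\geqslant0$ be a finitely supported blur kernel on $\mathbb{Z}^2$ with sum $1$, and put $\alpha=\sum_s\psi(s)^2$. Let $A$ be periodic convolution with $\psi$, and let $f(x)=\frac12\norm{Ax-y_{\mathrm{obs}}}_2^2$ with arbitrary data $y_{\mathrm{obs}}$. We say that \emph{standard PnP diverges} if, for $b=\ip{\cdot}{\cdot}_2$, the iterates of both \eqref{eq:ista} and \eqref{eq:admm} are unbounded for almost every initialization.

\begin{theorem}\label{thm:diverge}
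\leavevmode
\begin{enumerate}[(a)]
\item Let $\alpha<1/2$. For every $\rho>0$, there are an image size and feature vectors $\zeta_s$ such that standard PnP diverges for the kernel denoiser with $K_{st}=\exp(-\norm{\zeta_s-\zeta_t}_2^2)$.
\item For every odd patch width $p$, there is $\alpha_p>0$ with the following property. If $\alpha<\alpha_p$, then for every sufficiently large $\rho$ there are a guide image and a search radius such that standard PnP diverges for NLM with the hat window and periodically extended patches.
\end{enumerate}
\end{theorem}

The Gaussian blur of standard deviation $1$ used in \cite{nair} has $\alpha\approx0.08$, so part (a) applies to it. Both denoisers in the theorem lie in $\Lin$, so the divergence is due to the Euclidean geometry alone.

With $B=A^\top A$ and $\gamma=1/\rho$, the iteration matrices of the two standard algorithms are
\begin{equation}\label{eq:PR}
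P(\gamma)=W(I-\gamma B),\qquad R(\gamma)=I-W+(I+\gamma B)^{-1}(2W-I).
\end{equation}
Write $\varrho$ for the spectral radius. Conjecture 1.1 of \cite{banerjee} concerns a primitive stochastic $W$ with left Perron vector $\pi$, and a positive semidefinite $B$ with $Be\leqslant\varrho(B)e$ and $\pi^\top Be>0$. It asserts that both matrices in \eqref{eq:PR} have spectral radius below $1$ for $0<\gamma<2/\varrho(B)$. In part (a), $W$ is entrywise positive, $Be=e$ and $\varrho(B)=1$. Hence the conjecture fails for both matrices, at any prescribed $\gamma$. This is consistent with the small-step theorem of \cite{banerjee}, because our $W$ depends on $\gamma$.

\section{Conclusion}\label{sec:conclusion}

A linear denoiser admits a form in which PnP-ISTA and PnP-ADMM minimize a convex objective for every smooth convex data-fidelity precisely when its powers converge. Diagonalizability and a spectrum in $[0,1]$ are needed only if the form is required to be an inner product. Some adaptation of the geometry is necessary even for NLM. The main question we leave open is the exact class of denoisers for PnP-ADMM with non-smooth data-fidelities.

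\section{Appendix}\label{sec:proofs}

Throughout, $\gamma=1/\rho$, $\eta=\beta/\rho$ and $G=\gamma f+q$, so that $F=\rho G$ on $\ran(W)$.

\subsection{Proof of Theorem~\ref{thm:structure}}

(a) We have $W\Pi=\Pi W=\Pi^2=\Pi$ and $\ran(\Pi)=\fix(W)$. Hence $(W-\Pi)^j=W^j-\Pi$ for $j\geqslant1$. This tends to $0$, so $W-\Pi$ has spectral radius below $1$. Therefore $W^j(I-W)=(W-\Pi)^j(I-W)$ decays geometrically while $W^j$ stays bounded, and both series converge.

The form $q$ is a sum of squares, and it vanishes exactly when $(I-W)x=0$. With $x_j=W^jx$,
\[
2\ip{x_j}{x_j-x_{j+1}}=\norm{x_j}^2-\norm{x_{j+1}}^2+\norm{x_j-x_{j+1}}^2.
\]
The sum over $j$ is $\norm{x}^2-\norm{\Pi x}^2+q(x)$, which gives the first identity in \eqref{eq:identities}. The second follows by differentiating \eqref{eq:q} and using $\Pi(I-W)=0$.

(b) Let $P$ be the orthogonal projector onto $\ran(W)$. Since $\dim\ker W=\dim\ran(W)^\perp$, there is a linear map $U:\R^n\to\ran(W)^\perp$ that is injective on $\ker W$. Put
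\[
b(x,y)=m(Wx,Py)+\ip{Ux}{y}.
\]
This equals $m(Wx,y)$ for $y\in\ran(W)$. Suppose that $b(x,\cdot)=0$. Taking $y=Wx$ gives $Wx=0$ by \eqref{eq:identities}. Then $Ux=0$, so $x=0$. Thus $b$ is an induced form.

Now let $b$ be any induced form. By Definition~\ref{def:form}, $x\in\prox^b_{g_W}(v)$ means that $x\in\ran(W)$ and $b(v-x,h)=q'(x)h$ for all $h\in\ran(W)$. By \eqref{eq:identities}, this equation is $m(Wv-Wx,h)=m(x-Wx,h)$, that is, $m(Wv-x,h)=0$. It holds for $x=Wv$. The choice $h=Wv-x$ shows that it holds for no other $x\in\ran(W)$.

(c) If $W$ has an eigenbasis $(v_i)$ that is orthogonal in the reference inner product, with eigenvalues $\lambda_i\in(-1,1]$, then \eqref{eq:m} gives
\begin{equation}\label{eq:diag}
m(v_i,v_j)=\frac{2\norm{v_i}^2}{1+\lambda_i}\,\delta_{ij}.
\end{equation}
Declare the columns $v_i$ of $V$ orthogonal, with $\norm{v_i}^2=(1+\lambda_i)/(2\lambda_i)\geqslant1$ if $\lambda_i>0$, and $\norm{v_i}=1$ if $\lambda_i=0$. Then $m(Wv_i,v_j)=\delta_{ij}=\ip{v_i}{v_j}_V$ whenever $\lambda_j>0$, as required.

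\subsection{Proof of Theorem~\ref{thm:ista}}

We allow the gradient to be evaluated at a displaced point, so that the same lemmas serve for ADMM. In both lemmas, $W\in\Semi$, $b$ is an induced form and $f$ is convex and $\beta$-smooth.

\begin{lemma}\label{lem:step}
Let $y,w\in\ran(W)$ and $r\in\R^n$. Put $y^+=W(y-\gamma\nabla_bf(y+r))$ and $d=y^+-y$. Then
\begin{align}
G(y^+)-G(y)&\leqslant-\norm{d}^2+\tfrac\eta2\norm{d-r}^2,\label{eq:descent}\\
G(y)-G(w)&\leqslant-m(d,y-w)-q(y-w)+\tfrac\eta2\norm{r}^2.\label{eq:gap}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $x=y+r$. We have $d=-(y-Wy)-\gamma W\nabla_bf(x)$. So \eqref{eq:identities} and the definition of an induced form give
\begin{equation}\label{eq:variational}
-m(d,h)=q'(y)h+\gamma f'(x)h\qquad(h\in\ran(W)).
\end{equation}
By smoothness and convexity, for all $u,u'$,
\begin{equation}\label{eq:three}
f(u)-f(u')\leqslant f'(x)(u-u')+\tfrac\beta2\norm{u-x}^2.
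\end{equation}
Take $(u,u')=(y^+,y)$, multiply by $\gamma$, and add $q(y^+)-q(y)=q'(y)d+q(d)$. By \eqref{eq:variational},
\[
G(y^+)-G(y)\leqslant-m(d,d)+q(d)+\tfrac\eta2\norm{d-r}^2,
\]
which is \eqref{eq:descent} by \eqref{eq:identities}. For \eqref{eq:gap}, argue in the same way with $(u,u')=(y,w)$ and $q(y)-q(w)=q'(y)(y-w)-q(y-w)$.
\end{IEEEproof}

Descent alone does not force the iterates to converge. The additional fact we use is that $m(x,y)$ agrees with the symmetric expression $\ip{\Pi x}{\Pi y}$ whenever $q(y)=0$.

\begin{lemma}\label{lem:convergence}
Let $y_1\in\ran(W)$ and $y_{k+1}=W(y_k-\gamma\nabla_bf(y_k+r_k))$ for $k\geqslant1$. Put
\[
d_k=y_{k+1}-y_k,\qquad\Delta_k=\norm{d_k}^2+\norm{r_k}^2,\qquad\Phi_k=G(y_k)+\tfrac14\norm{r_k}^2.
\]
If $\Phi_{k+1}\leqslant\Phi_k-\sigma\Delta_k$ for some $\sigma>0$ and all $k\geqslant1$, then $(y_k)$ has properties (a)--(c) of Theorem~\ref{thm:ista}.
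\end{lemma}

\begin{IEEEproof}
Below, $c_1,c_2,\dots$ are positive constants independent of $k$. The seminorm $\sqrt q$ has kernel $\fix(W)$. Both $(I-\Pi)y$ and $m(x,y)-\ip{\Pi x}{\Pi y}$ vanish for $y\in\fix(W)$. Since the dimension is finite, there is $\kappa$ such that
\begin{equation}\label{eq:kappa}
\norm{(I-\Pi)y}\leqslant\kappa\sqrt{q(y)},\qquad
|m(x,y)-\ip{\Pi x}{\Pi y}|\leqslant\kappa\norm{x}\sqrt{q(y)}
\end{equation}
for all $x,y$. Insert the second bound in \eqref{eq:gap} and use $\kappa\norm{d}\sqrt{q}-q\leqslant\kappa^2\norm{d}^2/4$. For every $w\in\ran(W)$, this gives
\begin{align}
G(y_k)-G(w)&\leqslant-\ip{\Pi d_k}{\Pi(y_k-w)}+\tfrac{\kappa^2}4\norm{d_k}^2+\tfrac\eta2\norm{r_k}^2\notag\\
&\leqslant\tfrac12\norm{\Pi(y_k-w)}^2-\tfrac12\norm{\Pi(y_{k+1}-w)}^2+c_1\Delta_k.\label{eq:fejer}
\end{align}

(a) If $\Phi_k\to-\infty$, then $G(y_k)\to-\infty$ and we are done. Otherwise $\sum\Delta_k<\infty$, and $G(y_k)$ has a finite limit. By \eqref{eq:fejer}, the partial sums of $G(y_k)-G(w)$ are bounded above. So the limit is at most $G(w)$ for every $w\in\ran(W)$.

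(b) Let $w\in X^*$ and $G^*=G(w)$. Now $\Phi_k\geqslant G^*$, so $\sum\Delta_k<\infty$. By \eqref{eq:fejer}, the nonnegative nonincreasing sequence $\Phi_k-G^*$ is summable. It is therefore $o(1/k)$, and so is $G(y_k)-G^*$. The left side of \eqref{eq:fejer} is nonnegative and $\Delta_k$ is summable, so $\norm{\Pi(y_k-w)}$ converges.

Since $G'(w)$ vanishes on $\ran(W)$, we have for $y\in\ran(W)$
\begin{equation}\label{eq:split}
G(y)-G^*=\gamma H_w(y)+q(y-w),\qquad H_w(y)=f(y)-f(w)-f'(w)(y-w)\geqslant0.
\end{equation}
Thus $q(y_k-w)\to0$, and $(I-\Pi)(y_k-w)\to0$ by \eqref{eq:kappa}. It follows that $\norm{y_k-w}$ converges for every $w\in X^*$. In particular, $(y_k)$ has a cluster point $x^*\in\ran(W)$, and $x^*\in X^*$ by continuity of $G$. Taking $w=x^*$ shows that $y_k\to x^*$.

(c) Let $H=H_{x^*}$ and $v_k=x^*+\Pi(y_k-x^*)$. Since $q$ is constant on $x^*+\fix(W)$, the derivative $f'(x^*)$ vanishes on $\fix(W)$. So \eqref{eq:growth} gives $H(v_k)\geqslant\mu\,\dist(v_k,X^*)^2$ for large $k$. The function $H$ is nonnegative and $\beta$-smooth, whence $\norm{\nabla H}^2\leqslant2\beta H$ and
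\[
H(v_k)\leqslant H(y_k)+\sqrt{2\beta H(y_k)}\,\norm{v_k-y_k}+\tfrac\beta2\norm{v_k-y_k}^2
\leqslant2H(y_k)+\beta\norm{v_k-y_k}^2.
\]
Also $\norm{v_k-y_k}^2\leqslant\kappa^2q(y_k-x^*)$. Together with \eqref{eq:split}, these bounds give
\[
\dist(y_k,X^*)^2\leqslant c_2\,(G(y_k)-G^*)
\]
for large $k$. Apply \eqref{eq:gap} with $w$ the point of $X^*$ nearest to $y_k$:
\[
G(y_k)-G^*\leqslant c_3\norm{d_k}\sqrt{G(y_k)-G^*}+\tfrac\eta2\norm{r_k}^2.
\]
Hence $\Phi_k-G^*\leqslant c_4\Delta_k\leqslant(c_4/\sigma)(\Phi_k-\Phi_{k+1})$, and $\Phi_k-G^*$ decays geometrically. So do $\norm{d_k}^2\leqslant(\Phi_k-G^*)/\sigma$ and $\norm{y_k-x^*}\leqslant\sum_{j\geqslant k}\norm{d_j}$.
\end{IEEEproof}

To prove Theorem~\ref{thm:ista}, take $y_k=x_k$ and $r_k=0$. By \eqref{eq:descent}, Lemma~\ref{lem:convergence} applies with $\sigma=1-\eta/2>0$.

\subsection{Proof of Theorem~\ref{thm:admm}}

By assumption, $\eta\leqslant1/6$ and $\gamma\nabla_bf$ is $(1/6)$-Lipschitz. So the equation $x+\gamma\nabla_bf(x)=y_k-z_k$ has a unique solution, by the contraction principle. Put $u_k=y_k+z_k$ and $r_k=x_{k+1}-y_k$. From \eqref{eq:admm},
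\[
u_{k+1}=x_{k+1}+z_k=y_k-\gamma\nabla_bf(y_k+r_k),\qquad y_{k+1}=Wu_{k+1},\qquad r_k=u_{k+1}-u_k.
\]
Thus $(y_k)$ obeys the recursion of Lemma~\ref{lem:convergence}. Subtracting consecutive instances of the first equation gives
\[
\norm{r_{k+1}}\leqslant\norm{d_k}+\tfrac16\norm{d_k+r_{k+1}-r_k},
\qquad\text{so}\qquad
\norm{r_{k+1}}\leqslant\tfrac45\cdot\tfrac74\norm{d_k}+\tfrac15\norm{r_k}.
\]
By convexity of the square, $\norm{r_{k+1}}^2\leqslant\frac{49}{20}\norm{d_k}^2+\frac15\norm{r_k}^2$. Combining this with \eqref{eq:descent}, we obtain for $k\geqslant1$
\[
\Phi_{k+1}-\Phi_k\leqslant\big(-1+\tfrac16+\tfrac{49}{80}\big)\norm{d_k}^2+\big(\tfrac16+\tfrac1{20}-\tfrac14\big)\norm{r_k}^2\leqslant-\tfrac1{30}\Delta_k.
\]
Lemma~\ref{lem:convergence} now gives the result.

\subsection{Proof of Theorem~\ref{thm:nonsmooth}}

\emph{Step 1: the form.} The set $\Omega$ lies in the punctured open unit disc, so $W\in\Semi$. Write $\R^n=Z\oplus E$, where $Z=\ker W\oplus\fix(W)$ and $E$ is the invariant subspace of the eigenvalues in $\Omega$. Rescaling a real Jordan basis gives a basis of $E$ in which $W|_E=N_0+\varepsilon N_1$. Here $N_1$ is fixed, $\varepsilon>0$ is as small as we please, and $N_0$ is block diagonal. Each block of $N_0$ is multiplication by some $\lambda\in\Omega$ on $\R$ or on $\mathbb{C}=\R^2$.

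Add bases of $\ker W$ and $\fix(W)$. Let $(\cdot,\cdot)$ and $|\cdot|$ be the inner product and norm in which the resulting basis is orthonormal. Define
\[
T=I\ \text{on } Z,\qquad T=W(I-W)^{-1}\ \text{on } E,\qquad b(x,y)=(Tx,y).
\]
On $\Omega$, we have $|\lambda|<1$ and $\operatorname{Re}(\lambda/(1-\lambda))=t/|1-\lambda|^2>0$. So, for small $\varepsilon$, $W|_E$ is a strict contraction for $|\cdot|$, and $b(x,x)>0$ for $x\ne0$. Take as reference norm
\[
\norm{x}^2=|x_Z|^2+\tfrac12\big(|(I-W)^{-1}x_E|^2-|W(I-W)^{-1}x_E|^2\big),
\]
the inverses being taken on $E$.

For $x\in E$, the series \eqref{eq:q} telescopes to $q(x)=\frac12|x|^2$. By \eqref{eq:identities}, $m(Wx,y)=q'(Tx)y=b(x,y)$ for $x,y\in E$. For $x,y\in\fix(W)$, both $m(Wx,y)$ and $b(x,y)$ equal $(x,y)$. Both vanish when $x$ and $y$ lie in different summands among $\ker W$, $\fix(W)$ and $E$. Since $\ran(W)=\fix(W)\oplus E$, the form $b$ is induced.

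If $W\in\Lin$, we may take as our basis the columns of $V$, those in $E$ being multiplied by $\sqrt{\lambda/(1-\lambda)}$. Then $N_1=0$ and $b$ is \eqref{eq:V}.

\emph{Step 2: a dissipation inequality.} We claim that, for small $\varepsilon$, there are a positive definite quadratic form $S$ and a constant $c>0$ such that
\begin{equation}\label{eq:dissipation}
b\big(a'-Wa,\ a'-(I-W)a\big)\geqslant S(a')-S(a)+c|a'-a|^2\qquad(a,a'\in\R^n).
\end{equation}
It suffices to treat $Z$ and $E$ separately. On $Z$, the left side is $(a',a'-a)=\frac12(|a'|^2-|a|^2+|a'-a|^2)$.

On $E$, work in coordinates and first replace $W$ by $N_0$. Consider a block with eigenvalue $\lambda$, and put $\omega=\lambda(1-\bar\lambda)=t+is$. Its contribution to the left side, multiplied by $|1-\lambda|^2$, is
\[
\operatorname{Re}\Big[\omega\,(a'-\lambda a)\,\overline{(a'-(1-\lambda)a)}\Big]
=t|a'|^2+(t^2-s^2)|a|^2-\operatorname{Re}(\xi a'\bar a),
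\]
where $\xi=\omega(1-\bar\lambda)+\bar\omega\bar\lambda=t-2s^2+is(1-2\operatorname{Re}\lambda)$. Since $(1-2\operatorname{Re}\lambda)^2=1-4t-4s^2$, we have $|\xi|^2=t^2+s^2-8ts^2$. The displayed expression is at least
\[
\frac{t-t^2+s^2}{2}\big(|a'|^2-|a|^2\big)+\frac{t+t^2-s^2-|\xi|}{2}\big(|a'|^2+|a|^2\big).
\]
The first coefficient is positive because $0<t\leqslant1/4$. The second is positive by \eqref{eq:Omega}.

Summing over the blocks, we obtain a positive definite $S$ on $E$ such that the left side of \eqref{eq:dissipation} minus $(S(a')-S(a))$ is a positive definite form in $(a,a')$. With $S$ held fixed in coordinates, the coefficients of this form depend continuously on $\varepsilon$. So it stays positive definite for small $\varepsilon$, and the claim follows.

\emph{Step 3: convergence.} Let $\partial$ denote the subdifferential for $(\cdot,\cdot)$. The $x$-update is $T(y_k-z_k)\in(T+\gamma\partial f)(x_{k+1})$. It has a unique solution because $T+\gamma\partial f$ is maximally and strongly monotone \cite{bc}. For $k\geqslant1$, put $u_k=y_k+z_k$, so that $y_k=Wu_k$ and $z_k=(I-W)u_k$. The update becomes
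\begin{equation}\label{eq:inclusion}
T(Wu_k-u_{k+1})\in\gamma\partial f\big(u_{k+1}-(I-W)u_k\big).
\end{equation}

Let $\mathcal U=\{u:T(Wu-u)\in\gamma\partial f(Wu)\}$. By Theorem~\ref{thm:structure}(b), the graph of $\partial g_W$ is $\{(Wu,T(u-Wu)):u\in\R^n\}$. As $f$ is real-valued, the subdifferential sum rule gives $W\mathcal U=X^*$. In particular, $\mathcal U\neq\varnothing$.

Let $u\in\mathcal U$, $a=u_k-u$ and $a'=u_{k+1}-u$. By \eqref{eq:inclusion} and the monotonicity of $\partial f$, the left side of \eqref{eq:dissipation} is nonpositive. Therefore
\begin{equation}\label{eq:Sfejer}
S(u_{k+1}-u)\leqslant S(u_k-u)-c|u_{k+1}-u_k|^2.
\end{equation}
So $(u_k)$ is bounded and $u_{k+1}-u_k\to0$. The graph of $\partial f$ is closed, so \eqref{eq:inclusion} shows that any cluster point $u^*$ lies in $\mathcal U$. Then \eqref{eq:Sfejer} with $u=u^*$ gives $u_k\to u^*$. Thus $y_k\to Wu^*\in X^*$, and $F(y_k)\to p^*$ because $F$ is continuous on $\ran(W)$.

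If $f$ is quadratic, then $u_k-u^*$ is an orbit of a linear map and tends to $0$. By the Jordan form, it decays geometrically.

\subsection{Proof of Theorem~\ref{thm:sharp}}

(a), (b) Sufficiency follows from Theorems~\ref{thm:structure}--\ref{thm:admm}. Conversely, let $(b,g)$ be valid and fix $v\in\R^n$. Take $\rho=1$ and
\[
f(x)=-b(v-Wv,x)+\varepsilon\norm{x-Wv}^2,\qquad 0<\varepsilon<1/(2c).
\]
Then $f+g$ is closed and strongly convex, so it has a minimizer. Moreover $\nabla_bf(Wv)=Wv-v$. Hence $x_k=Wv$ is a constant trajectory of \eqref{eq:ista}, and $(x_k,y_k,z_k)=(Wv,Wv,v-Wv)$ is one of \eqref{eq:admm}. By validity, $Wv$ minimizes $f+g$. The optimality condition says that $Wv\in\prox^b_g(v)$.

The case $v=0$ shows that $0$ minimizes $g$. So validity applies to $f=0$, for which the iterates are $W^kx_0$ and $W^ky_0$. Therefore $W\in\Semi$.

If $b$ is an inner product, we have shown that $W$ is a proximal operator in a Hilbert space. By Moreau's theorem \cite{moreau}, it is non-expansive and is the gradient of a convex function. Being linear, it is self-adjoint with spectrum in $[0,1]$, so $W\in\Lin$.

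(c) Take $f=\frac\beta2\norm{\cdot}^2$ and $x_0\in\ran(W)\setminus\{0\}$. For this $f$ and $r=0$, the derivation of \eqref{eq:descent} holds with equality. Since $\eta=2$, we get $F(x_k)=F(x_0)>0=p^*$ for all $k$.

(d) By \eqref{eq:identities}, $b(x,x)=m(x,x)-2q(x)=\norm{x}^2-q(x)$ on $\ran(W)$. Let $v_1+iv_2$ be an eigenvector for $\lambda$. Then $v_1,v_2\in\ran(W)$ and
\[
q(v_1)+q(v_2)=\frac{|1-\lambda|^2}{1-|\lambda|^2}\big(\norm{v_1}^2+\norm{v_2}^2\big).
\]
The fraction exceeds $1$ when $|\lambda-\frac12|>\frac12$, so $b(v,v)<0$ for some $v\in\{v_1,v_2\}$. The quadratic $f(x)=-\rho\,b(v,x)^2/(2b(v,v))$ is then convex. The linear map $x\mapsto x+\gamma\nabla_bf(x)=x-b(v,x)v/b(v,v)$ annihilates $v$, so it is not onto.

\subsection{Proof of Proposition~\ref{prop:kernel}}

The matrix $W$ is self-adjoint for $x^\top Dy$. It is stochastic with positive diagonal, so Gershgorin's theorem puts its eigenvalues in $(-1,1]$. Thus $W\in\Semi$. By \eqref{eq:diag}, $m(x,y)=2\ip{(I+W)^{-1}x}{y}$, and the formula for $q$ follows from \eqref{eq:identities}. If $K$ is invertible, then $m(W\nabla_bf(x),h)=f'(x)h$ for all $h\in\R^n$. This gives $W\nabla_bf=\frac12(I+W)D^{-1}\nabla_2f$, and hence \eqref{eq:half}.

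\subsection{Proof of Theorem~\ref{thm:diverge}}

\emph{Reduction.} It suffices to show that both matrices in \eqref{eq:PR} have an eigenvalue of modulus greater than $1$. Indeed, pairing with a left eigenvector shows that an affine recursion with such a matrix is unbounded unless it starts in a proper affine subspace. This settles ISTA.

For ADMM, $u_k=y_k+z_k$ follows an affine recursion with matrix $R(\gamma)$ for $k\geqslant1$, and $u_1$ is a surjective affine function of $(y_0,z_0)$. So $(u_k)$ is unbounded for almost every initialization. If $(y_k)$ were bounded, then $z_{k+1}-(I-(I+\gamma B)^{-1})z_k$ would be bounded. The matrix here is a strict contraction, so $(z_k)$ and $(u_k)$ would be bounded too.

\emph{The pattern.} The matrix $B$ is convolution with the autocorrelation $\chi$ of $\psi$. We have $0\leqslant\chi\leqslant\chi(0)=\alpha$ and $\sum\chi=1$. Take $p=1$ in part (a). Choose an integer $\ell\geqslant p$ such that $\chi$ is supported in $\norm{s}_\infty\leqslant\ell-p$.

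A \emph{cell} consists of two adjacent squares of side $2\ell+1$. The image is a row of $J$ cells with periodic boundary. Define a sign pattern $v$ as follows. On the first square of each cell, $v=1$ on the central $p\times p$ block and $v=-1$ elsewhere. On the second square, the signs are reversed. The centers of the squares are called \emph{core} pixels.

(a) Let $\varepsilon=J^{-1/2}$. Put $w_s=1$ at core pixels and $w_s=\varepsilon$ elsewhere. Let $\zeta_s=(Lv_s,\sigma_se_s)\in\R^{1+n}$, where $e_s$ is a standard basis vector, $\exp(-4L^2)=\varepsilon$ and $\exp(-\sigma_s^2)=w_s$. Then $K_{ss}=1$, and $K_{st}=\tau_{st}w_sw_t$ for $s\neq t$, where $\tau_{st}=1$ if $v_s=v_t$ and $\tau_{st}=\varepsilon$ otherwise.

Let $Y$ be the space of images that repeat from cell to cell. It is invariant under $B$ and $W$, and neither its dimension nor $B|_Y$ depends on $J$. For $x\in Y$,
\[
\frac{(Kx)_s}{Jw_s}=\sum_{t\text{ in one cell}}\tau_{st}w_tx_t+\frac{1-w_s^2}{Jw_s}\,x_s.
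\]
As $J\to\infty$, this tends to $(W_0x)_s$, defined as the value of $x$ at a core pixel of sign $v_s$. Dividing by the same expression for $x=e$ shows that $W|_Y\to W_0$.

At a core pixel, $(Bv)_s=(2\alpha-1)v_s$. Thus $W_0$ has range $\mathrm{span}\{e,v\}$, fixes $e$ and $v$, and satisfies $W_0Be=e$ and $W_0Bv=(2\alpha-1)v$. Hence, on $Y$,
\[
\det\big(I-W_0(I-\gamma B)\big)=\gamma^2(2\alpha-1)<0.
\]
So $\det(I-P(\gamma))<0$ on $Y$ for large $J$. Since $I-R(\gamma)=(I+\gamma B)^{-1}(I-(I-\gamma B)W)$, we also have $\det(I-R(\gamma))<0$ on $Y$. Both matrices therefore have a real eigenvalue greater than $1$.

(b) Let the image $\xi$ be $0$ on the central blocks and equal to $j$ on the rest of the $j$th cell. Use the guide $Lv+\xi$. Group the pixels into classes according to their patch in $v$. There are at most $2^{p^2}$ classes. Call the two classes with constant patches $+$ and $-$.

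Let $L\to\infty$ and $N\to\infty$ with $J$ fixed. Then $K$ tends to a matrix $K_0$ that vanishes between classes and, within a class, is the Gaussian kernel of the patches of $\xi$. So $W$ tends to a block diagonal matrix $W_0$ with positive stochastic blocks. Its eigenvalue $1$ is semisimple, with eigenprojection $\Pi_0=\sum_i\mathbf 1_i\pi_i^\top$. Here $\mathbf 1_i$ is the indicator of class $i$, and $\pi_i$ is the probability vector on that class proportional to the row sums of $K_0$. In the basis $(\mathbf 1_i)$, the restriction of $\Pi_0B$ to $\ran(\Pi_0)$ is the stochastic matrix $M_{ii'}=\pi_i^\top B\mathbf 1_{i'}$.

We claim that $\pi_+$ and $\pi_-$ give mass $1-O(1/J)$ to the core pixels. Each of these two classes contains $J$ core pixels with identical patches, whose row sums total at least $J^2$. Now consider a non-core pixel in cell $j$, where $1<j<J$. The largest entry of its $\xi$-patch is $j-1$, $j$ or $j+1$. The distance between two patches is at least the difference of their largest entries. So the row sum at this pixel is at most $O(1)+2J\exp(-(j-1)^2)$, where the second term accounts for the core pixels. The two end cells contain $O(1)$ pixels, each with row sum $O(J)$. Hence the non-core row sums total $O(J)$, which proves the claim.

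Let $s$ be a core pixel. Every pixel $t$ with $\chi(t-s)>0$ and $\norm{t-s}_\infty\geqslant p$ has a constant $v$-patch of sign $-v_s$. The remaining pixels carry $\chi$-mass at most $(2p-1)^2\alpha$. We can therefore fix $J$ so large that
\[
M_{+-}\geqslant1-4p^2\alpha,\qquad M_{-+}\geqslant1-4p^2\alpha.
\]
A stochastic matrix with $M_{+-}=M_{-+}=1$ has the eigenvalue $-1$. The stochastic matrices of each order up to $2^{p^2}$ form a compact set, and eigenvalues are continuous. So there is $\alpha_p>0$, depending only on $p$, such that for $\alpha<\alpha_p$ the matrix $M$ has an eigenvalue $\nu$ with $\operatorname{Re}\nu<0$.

We use the following fact \cite[Ch.~II, \S2.3]{kato}. Let $T_0+\gamma T_1+O(\gamma^2)$ be an analytic matrix family, and let $1$ be a semisimple eigenvalue of $T_0$ with eigenprojection $\Pi_0$. Then each eigenvalue $\nu'$ of $\Pi_0T_1$ on $\ran(\Pi_0)$ gives an eigenvalue $1+\gamma\nu'+o(\gamma)$ of the family.

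With $W_0$ in place of $W$, the two families in \eqref{eq:PR} have $T_0=W_0$, and $T_1=-W_0B$ or $T_1=-B(2W_0-I)$. In both cases, $\Pi_0T_1$ acts on $\ran(\Pi_0)$ as $-M$. So both have an eigenvalue $1-\gamma\nu+o(\gamma)$, whose modulus exceeds $1$ for all small $\gamma>0$. For each such $\gamma$, continuity gives the same conclusion for large finite $L$ and $N$.

\end{document}
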